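# HOW SINGULAR CAN OPTIMAL STOCKS AND PRICES BE IN AUTONOMOUS CONVEX CONTROL?

Claude

*Autonomous unpublished manuscript*

Autonomous convex problems with $n$ nonnegative stocks and $n$ nonnegative prices are studied under Rockafellar's constraint qualifications. Every solvable problem has a solution in which jumps and singular continuous motion, at interior times, involve at most $n-1$ goods at once. For $n\ge2$, examples with real-analytic, strictly convex Lagrangians show that, up to approximation in total variation, no other restriction on the interior singular parts can be added to the known optimality conditions. Uniform convexity in the state forces local absolute continuity in the interior when its modulus is quadratic, but not for any modulus that is $o(r^2)$. For the modulus $r^m$, the best interior Hölder exponent and the least dimension of a singular part are determined.

## INTRODUCTION

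When stocks and prices must both be nonnegative, an optimal plan may discard a good instantaneously while its price is zero, and a price may fall instantaneously while the stock is exhausted. Rockafellar [1], building on [2], gave necessary and sufficient conditions for optimality that allow for both effects. His arcs have bounded variation, so they may also move like the Cantor function. His data, however, do not depend on time, and so cannot impose irregular behavior at chosen dates. We ask how much of this singular behavior actually occurs.

Some special situations are understood. Following Vind [4], Arrow and Kurz [5] used strict concavity of the Hamiltonian in the state to exclude interior jumps. Shindin and Weiss [6] showed that impulses at the two endpoints suffice for a class of linear problems. In the other direction, Robbins [7] found adjoint arcs with infinitely many jumps. Time-dependent data, for which a general duality theory is given in [2,3], can produce jumps [8,9] and Cantor parts [10]. Ball and Mizel [11] and Davie [12] prescribed the set on which an absolutely continuous minimizer has infinite derivative, for Lagrangians required to be convex only in the velocity.

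Here we prescribe the singular measures themselves, primal and dual together, with an autonomous, jointly convex, real-analytic Lagrangian. We also identify the obstruction to doing so, which is that one good must be left out at each time. To our knowledge both results are new. We treat only the case where both state constraints are nonnegative orthants.

Let $l$ and $L$ be lower semicontinuous convex functions on $\mathbb R^n\times\mathbb R^n$ with values in $\mathbb R\cup\{+\infty\}$. The sets of admissible stocks and prices are

$$Q=\operatorname{cl}\{x\mid L(x,v)<\infty\text{ for some }v\},\tag{1.1}$$

$$P=\operatorname{cl}\{z\mid L(x,v)-w\cdot x-z\cdot v\text{ is bounded below for some }w\}.\tag{1.2}$$

Let $\mathcal B$ be the space of arcs $q:[0,1]\to\mathbb R^n$ of bounded variation. Arcs with the same one-sided limits are identified, where $q(0-)=q(0)$ and $q(1+)=q(1)$. For $q,p\in\mathcal B$ we write the Lebesgue decompositions as

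$$dq_i=\dot q_i\,dt-\mu_i,\qquad dp_i=\dot p_i\,dt-\nu_i,\tag{1.3}$$

and call $\mu_i,\nu_i$ the *singular parts*. For $Q=P=\mathbb R^n_+$, the problem of [1] is

$$\text{minimize }\ l(q(0),q(1))+\int_0^1L(q,\dot q)\,dt\quad\text{over }q\in\mathcal B\text{ with }\mu_1,\dots,\mu_n\ge0.\tag{1.4}$$

## STATEMENT OF THE MAIN RESULTS

We use the hypotheses of [1], specialized to orthants.

**ASSUMPTION 1.** *$Q=P=\mathbb R^n_+$ and $\operatorname{dom}l\subset Q\times Q$.*

**ASSUMPTION 2.** *Some absolutely continuous arc with values in $\operatorname{int}Q$ has $\int_0^1L(q,\dot q)\,dt<\infty$.*

**ASSUMPTION 3.** *The endpoint pairs of the absolutely continuous arcs with $\int_0^1L(q,\dot q)\,dt<\infty$ form a set whose relative interior meets that of $\operatorname{dom}l$.*

By [1, Theorem 2], $q$ then solves (1.4) if and only if there is $p\in\mathcal B$ such that

(a) $(p(0),-p(1))\in\partial l(q(0),q(1))$,

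(b) $(\dot p,p)\in\partial L(q,\dot q)$ almost everywhere,

(c) $q(t\pm)\ge0$ and $p(t\pm)\ge0$ for all $t$,

(d) $\mu_i\ge0$ and $\nu_i\ge0$ for all $i$,

(e) $q\cdot p$ is absolutely continuous.

We call $(q,p)$ an *optimal pair* when (a)–(e) hold. Our first result adds a condition to this list. The symbol $\wedge$ denotes the greatest common minorant of measures.

**THEOREM 1.** *Under Assumptions 1–3, if (1.4) has a solution, then it has an optimal pair for which*

(f) $(\mu_1+\nu_1)\wedge\dots\wedge(\mu_n+\nu_n)=0$ *on* $(0,1)$.

For such a pair there is no interior instant at which every good jumps in stock or in price, and the same holds for singular continuous motion. If $n=1$, there is no interior singular part at all.

Autonomy is needed here. Let $u$ fall from 2 to 1 in one step at $t=1/2$. With endpoint values 2 and 1, the only solution for the time-dependent Lagrangian $(x-u(t))^2+\max(v,0)^2$, $x\ge0$, is $u$ itself.

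The next theorem shows that (f) cannot be improved, even for very smooth data.

**DEFINITION.** *A problem satisfying Assumptions 1–3 is* regular *if $l$ fixes both endpoints in $\operatorname{int}Q$, $\operatorname{dom}L=Q\times\mathbb R^n$, and $L$ is real-analytic with positive definite Hessian throughout $\Omega=\operatorname{int}Q\times\mathbb R^n$.*

For a function $F$ and points $y=(x,v)$, $y'=(x',v')$, put

$$\operatorname{def}F(y,y')=F(y)+F(y')-2F\big(\tfrac12(y+y')\big).$$

Let $\Phi$ be nondecreasing, with $\Phi(0)=0$ and $\Phi(r)>0$ for $r>0$. We say that $L$ has *modulus* $\Phi$ if, for some $c>0$,

$$\operatorname{def}L(y,y')\ge c\,\Phi(|x-x'|)\qquad\text{for all }y,y'\in\operatorname{dom}L.\tag{2.1}$$

We call $\Phi$ a *gauge* if it is $C^2$, $\Phi'(0)=\Phi''(0)=0$, $\Phi''$ is strictly increasing, and $\Phi(2r)\le C\Phi(r)$. Examples are $r^m$ with $m>2$.

**THEOREM 2.** *Let $n\ge2$. Let $\mu_i,\nu_i$ $(1\le i\le n)$ be finite nonnegative measures whose supports are compact Lebesgue-null subsets of $(0,1)$, with*

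$$\operatorname{supp}\mu_i\cap\operatorname{supp}\nu_i=\emptyset\ \text{ for each }i,\qquad\bigcap_{i=1}^n\operatorname{supp}(\mu_i+\nu_i)=\emptyset.\tag{2.2}$$

*Then there is a regular problem with exactly one optimal pair, and the singular parts of this pair are the given measures.*

*Suppose in addition that $\Phi$ is a gauge, and that some finite measure $\kappa_0\ge0$ concentrated on $\bigcup_i\operatorname{supp}\mu_i$ satisfies*

$$\Phi(\mu_i(J))\le|J|\,\kappa_0(J)\qquad\text{for all }i\text{ and all intervals }J.\tag{2.3}$$

*Then $L$ can be chosen with modulus $\Phi$.*

**COROLLARY.** *Let $n\ge2$. Consider the problems satisfying Assumptions 1–3 that have a unique optimal pair, and restrict their singular parts $(\mu,\nu)$ to $(0,1)$. The closure of the resulting set in total variation consists exactly of the tuples of finite nonnegative singular measures such that*

$$\mu_i\wedge\nu_i=0\ \text{ for each }i,\qquad\bigwedge_{i=1}^n(\mu_i+\nu_i)=0.\tag{2.4}$$

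*The closure is the same if only regular problems are admitted.*

The first condition in (2.4) already follows from (c)–(e). Thus (f) accounts for every additional restriction on the interior singular parts that is stable under limits in total variation.

In particular, strict convexity of $L$ does not exclude jumps. A modulus does exclude them, in agreement with [5]. The last two theorems show what else a modulus implies.

**THEOREM 3.** *Under Assumptions 1–3, let $L$ have modulus $\Phi$ and let $q$ solve (1.4). Then $q$ is continuous on $(0,1)$, and on each compact interval $J\subset(0,1)$ the following hold.*

(i) *If $\Phi(r)=r^2$, then $q$ is absolutely continuous with $\dot q\in L^2$.*

(ii) *If $\Phi(r)=r^m$ with $m>2$, then $q$ is Hölder continuous with exponent $1/m$, and each $\mu_i$ vanishes on sets of Hausdorff dimension less than $1/(m-1)$.*

**THEOREM 4.** *There are regular problems with $n=2$ and a unique optimal pair that have the following properties.*

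(i) *Given a nondecreasing $\omega:[0,1]\to[0,\infty)$ with $\omega(r)=o(r^2)$, one can arrange that $L$ has a modulus $\Phi$ with $\Phi\ge\omega$ on $[0,1]$, while $\mu_1$ is nonzero and nonatomic.*

(ii) *Given $m>2$ and a positive function $\varpi(h)=o(h^{1/m})$, one can arrange that $L$ has modulus $r^m$, that $\mu_1\ne0$ has compact support in $(0,1)$ of dimension $1/(m-1)$, and that*

$$\sup_{1/4\le t<s\le3/4}\frac{|q(s)-q(t)|}{\varpi(s-t)}=\infty.$$

## PROOFS

Theorems 1 and 3 come from comparing an optimal pair with its time translates. The monotonicity involved is due to Rockafellar [13] for absolutely continuous Hamiltonian trajectories. Its use in Theorem 3 is a difference-quotient argument of a familiar kind (see [14]). For Theorem 2 we construct the solution first and then fit a convex integrand to it, a strategy used for multiple integrals by Mooney and Savin [15], among others.

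Let $M(z,w)=L^*(w,z)$. Put $\bar I_L(q)=\int_0^1L(q,\dot q)\,dt$ if all $\mu_i\ge0$, and $\bar I_L(q)=+\infty$ otherwise. Define $\bar I_M(p)$ likewise. The weak* topology on $\mathcal B$ is that of the pairs $(q(0),dq)$. We need the following facts.

**THEOREM 5** ([1, (3.7) and (3.28)–(3.32)], based on [2]). *Under Assumptions 1–3, $\bar I_L$ and $\bar I_M$ are weak\* lower semicontinuous. Given* (c) *and* (d), *condition* (e) *is equivalent to*

$$p_i(t\pm)=0\quad\mu_i\text{-a.e.},\qquad q_i(t\pm)=0\quad\nu_i\text{-a.e.}\qquad(1\le i\le n).\tag{3.1}$$

*If $(q,p)$ is an optimal pair, then $q$ and $p$ minimize $\bar I_L$ and $\bar I_M$ among arcs with their respective endpoints. Both minima are finite, and any two such minimizers form an optimal pair.*

We also use differentiation of measures on the line, where the intervals need not be centered. If $\sigma\ge0$ is a finite measure, then for $\sigma$-almost every $\tau$, every nondegenerate closed interval containing $\tau$ has positive measure. As such intervals $J$ shrink to $\tau$,

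$$dq_i(J)/\mu_i(J)\to-1\qquad\text{for }\mu_i\text{-a.e. }\tau,\tag{3.2}$$

and similarly for $p_i$ and $\nu_i$. Throughout, we write

$$y(t)=(q(t),\dot q(t)),\qquad\xi(t)=(\dot p(t),p(t)),\qquad\Delta_hf(t)=f(t+h)-f(t).$$

The letters $C$ and $c$ denote positive constants that may change from line to line.

**LEMMA 1.** *For an optimal pair and $0<h<1$, the function $k_h=\Delta_hq\cdot\Delta_hp$ satisfies*

$$dk_h\ge(\Delta_h\xi\cdot\Delta_hy)\,dt\ge0\qquad\text{on }(0,1-h).$$

*Proof.* The product rule gives $dk_h=(\Delta_hp)_+\cdot d\Delta_hq+(\Delta_hq)_-\cdot d\Delta_hp$, where the subscripts indicate one-sided limits. The absolutely continuous part has density $\Delta_h\xi\cdot\Delta_hy$, which is nonnegative by (b) and the monotonicity of $\partial L$.

Put $\mu_i^h(J)=\mu_i(J+h)$. By (3.1), the singular part of the first term is

$$\sum_i\big(p_i((t+h)+)-p_i(t+)\big)(\mu_i-\mu_i^h)=\sum_i\big(p_i((t+h)+)\,\mu_i+p_i(t+)\,\mu_i^h\big)\ge0.$$

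The second term is treated in the same way. ∎

*Proof of Theorem 1.* Fix the endpoints of an optimal pair, and let $\mathbf 1=(1,\dots,1)$. Among the minimizers of $\bar I_L$ with these endpoints, choose $q$ to minimize $\int\mathbf 1\cdot q\,dt$.

To see that this is possible, apply (1.2) to the vectors $z\in\{\frac12,\frac32\}^n\subset\operatorname{int}P$. This gives

$$L(x,v)\ge\mathbf 1\cdot v+\tfrac12\sum_i|v_i|-C(1+|x|).$$

Also $q\ge0$ and $\int\mathbf 1\cdot\dot q\,dt=\mathbf 1\cdot(q(1)-q(0))+\sum_i\|\mu_i\|$. A minimizing sequence is therefore bounded in $\mathcal B$, and weak* compactness and Theorem 5 give the required $q$. The same lower bound holds for $M$, because those vectors also lie in $\operatorname{int}Q$. Choose $p$ in the corresponding way. Then $(q,p)$ is an optimal pair.

Suppose (f) fails. By comparing the densities of $\mu_i$ and $\nu_i$, we find a set $D$ of indices and a nonzero measure $\sigma\ge0$ on $(0,1)$ with

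$$\sigma\le\mu_i\quad(i\in D),\qquad\sigma\le\nu_i\quad(i\notin D).$$

By (3.1) and (3.2), there are $\tau$ and $0<\delta<\min(\tau,1-\tau)$ such that every closed interval $J\ni\tau$ with $0<|J|\le\delta$ satisfies $\sigma(J)>0$ and

$$p_i(\tau\pm)=0,\ \ dq_i(J)<0\quad(i\in D),\qquad q_i(\tau\pm)=0,\ \ dp_i(J)<0\quad(i\notin D).\tag{3.3}$$

Take $0<h<\delta$ such that $\tau\pm h$ are continuity points of both arcs. Put $J^-=[\tau-h,\tau]$ and $J^+=[\tau,\tau+h]$. Then

$$k_h((\tau-h)+)=-\sum_{i\in D}dq_i(J^-)\,p_i(\tau-h)-\sum_{i\notin D}dp_i(J^-)\,q_i(\tau-h)\ge0,$$

$$k_h(\tau-)=\sum_{i\in D}dq_i(J^+)\,p_i(\tau+h)+\sum_{i\notin D}dp_i(J^+)\,q_i(\tau+h)\le0.$$

Since $k_h$ is nondecreasing, every summand vanishes. Hence

$$p_i=0\quad(i\in D),\qquad q_i=0\quad(i\notin D)\qquad\text{on }(\tau-\delta,\tau+\delta).\tag{3.4}$$

For $s,t$ in a subset of full measure of this interval, it follows that $(\xi(s)-\xi(t))\cdot(y(s)-y(t))=0$. The two subgradient inequalities between $y(s)$ and $y(t)$ are then equalities, so

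$$\xi(t)\in\partial L(y(s)).\tag{3.5}$$

Assume $D\ne\emptyset$; otherwise exchange the roles of $q$ and $p$ in what follows. Put $h=\delta/2$, $a=\tau-h/2$ and $r=\Delta_hq$. Define

$$\theta(t)=\varepsilon\,\sigma((t,\tau])\ \text{ on }[a,\tau),\qquad\theta=0\ \text{ elsewhere},\qquad\tilde q=q+\theta r.$$

On $(a,\tau)$ we have $\theta>0$. There, by (3.3) and (3.4), $r_i<0$ almost everywhere for $i\in D$, and $r_i=0$ for $i\notin D$. Thus $\int\mathbf 1\cdot\tilde q\,dt<\int\mathbf 1\cdot q\,dt$.

We claim that $(\tilde q,p)$ is an optimal pair for small $\varepsilon$. The endpoints are unchanged, and $\tilde q\cdot p=q\cdot p$ by (3.4). Since $\dot\theta=0$ almost everywhere,

$$(\tilde q,\dot{\tilde q})=(1-\theta)\,y(t)+\theta\,y(t+h).$$

This gives (c), and with (3.5) it gives (b). Finally, for $i\in D$ the Lebesgue-singular part of $d\tilde q_i$ is

$$-(1-\theta_-)\mu_i-\theta_-\mu_i^h+r_i(a+)\theta(a)\,\delta_a-\varepsilon\,(r_i)_+\,\sigma|_{(a,\tau]},$$

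where $\delta_a$ is the unit mass at $a$ and $(r_i)_+$ is the right limit. This is nonpositive for small $\varepsilon$, because $r_i(a+)\le0$ and $\sigma\le\mu_i$. So (d) holds as well, and the choice of $q$ is contradicted. ∎

We turn to Theorem 2. Put

$$S_1=\operatorname{supp}\mu_1\cup\{0,1\},\qquad S_i=\operatorname{supp}\mu_i\ \ (i>1),\qquad Z_i=\operatorname{supp}\nu_i.$$

Since $n\ge2$, we still have $S_i\cap Z_i=\emptyset$ and $\bigcap_i(S_i\cup Z_i)=\emptyset$. Let $S=\bigcup S_i$, $K=\bigcup(S_i\cup Z_i)$, $U=[0,1]\setminus K$ and $d=\operatorname{dist}(\cdot,K)$.

For $s,t\in U$, let $J$ be the closed interval between them, and define the bilinear expression

$$E[q,p](s,t)=\dot q(s)\cdot(p(s)-p(t))-\dot p(t)\cdot(q(s)-q(t)).$$

It will be the amount by which $L$ at $y(s)$ exceeds its tangent plane at $y(t)$. If $u,w$ are Lipschitz on $J$, then $E[u,w]=\int_t^s(\dot u(s)\cdot\dot w(r)-\dot w(t)\cdot\dot u(r))\,dr$. Hence

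$$|E[u,w](s,t)|\le|J|\big(\operatorname{osc}_J\dot u\ \sup\nolimits_J|\dot w|+\sup\nolimits_J|\dot u|\ \operatorname{osc}_J\dot w\big).\tag{3.6}$$

We use three classical results on open subsets of Euclidean space. An approximation is called *fine* if its error can be kept below any prescribed positive continuous function.

- (W) A smooth function can be finely approximated, together with its first two derivatives, by real-analytic functions [16].
- (GW) The sum of a convex function and a smooth function with positive definite Hessian can be finely approximated by smooth convex functions ([17]; see also [18, §1]).
- (C) Let $\mathcal J$ be a coherent ideal of real-analytic functions. If analytic functions on the sets of an open cover agree modulo $\mathcal J$, then some global analytic function agrees with all of them modulo $\mathcal J$ (Cartan's Theorem B [19,20]).

**LEMMA 2.** *There are $q,p\in\mathcal B$ with the prescribed singular parts, satisfying* (c)–(e) *and $q(0),q(1)\in\operatorname{int}Q$, with the following properties.*

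(i) *On $U$, all $q_i,p_i$ are positive and real-analytic, $\dot p_i$ and $p_i\dot q_i$ are bounded, and $\dot q_i$ is bounded above. Moreover, $\dot q_i(t)\to-\infty$ as $t\to S_i$, and $q_i(t)\to0$ as $t\to Z_i$.*

(ii) *Outside any neighborhood of $S$, $y$ is Lipschitz and $\underline p=\min_ip_i$ is bounded away from zero.*

(iii) *$E=E[q,p]$ satisfies $E(s,t)\ge|J|^2$. Under (2.3), also $\Phi(|q(s)-q(t)|)\le CE(s,t)$.*

The bounds in (i) give $\sum_ip_i(t)|\dot q_i(s)|\le E(s,t)+C$. Together with $E\ge|J|^2$, and without using analyticity, this yields

$$|J|^2\big(1+\underline p(t)|\dot q(s)|\big)\le CE(s,t).\tag{3.7}$$

*Proof. Step 1: a curve with positive excess.* Choose $N_i\ge0$, smooth off $S_i$, square integrable, and tending to $\infty$ at $S_i$. A sum of cutoff functions on rapidly shrinking neighborhoods of $S_i$ will do. Put

$$\kappa=\kappa_0+\sum_iN_i^2\,dt,\qquad R(J)=|J|^2+|J|\kappa(J),$$

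with $\kappa_0=0$ if no modulus is requested.

Because $\bigcap(S_i\cup Z_i)=\emptyset$, normalizing a partition of unity gives a smooth unit vector $e(t)\ge0$ with $e_i=0$ near $S_i\cup Z_i$. Let $C_0=\max(|\dot e|+|\ddot e|)$, and set

$$\varphi(t)=\int_0^t\big(C_0+1+\kappa([0,r])\big)\,dr,\qquad\rho=\exp\varphi,\qquad\gamma=\rho e.$$

Then $\gamma$ is Lipschitz, is smooth off $S$, and satisfies $\operatorname{osc}_J\dot\gamma\le C(|J|+\kappa(J))$.

For $t<s$, let $\Delta$ denote the increment from $t$ to $s$. We have

$$\Delta\dot\gamma=\dot\varphi(t)\Delta\gamma+\kappa(J)\gamma(s)+\Delta(\rho\dot e).$$

Also $|\Delta\gamma|\ge\Delta\rho\ge|J|$, $\ \gamma(s)\cdot\Delta\gamma\ge\rho(s)\Delta\rho\ge|J|$, and $|\Delta(\rho\dot e)|\le C_0\Delta\rho$. Therefore

$$E[\gamma,\gamma]=\Delta\dot\gamma\cdot\Delta\gamma\ge R(J).\tag{3.8}$$

Both sides are symmetric in $s$ and $t$.

*Step 2: the singular parts.* Take smooth cutoffs $\chi_i,\zeta_i$ with disjoint supports, equal to 1 near $S_i$ and $Z_i$ respectively. Take a smooth $g_i\ge0$ with zero set $Z_i$, vanishing there to infinite order. Put

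$$u_i=\chi_i\Big(\mu_i((t,1])+\int_t^1N_i\Big)+g_i,\qquad w_i=\zeta_i\,\nu_i((t,1])+f_i.$$

Here $f_i\ge0$ is smooth with zero set $S_i$, and is chosen after $u_i$. With $d_i=\operatorname{dist}(\cdot,S_i)$, we require off $S_i$ that

$$f_i+|\dot f_i|+|\ddot f_i|\le d_i^2/A_i,\qquad A_i(t)=1+\max\{|\dot u_i(r)|+|\ddot u_i(r)|:d_i(r)\ge d_i(t)/3\}.\tag{3.9}$$

Such an $f_i$ is obtained by summing a partition of unity on the complement of $S_i$ with small positive coefficients. If $S_i=\emptyset$, take $N_i=\chi_i=0$ and $f_i=1$.

We claim that

$$E[u_i,w_i],\quad E[u_i,\gamma_i],\quad E[\gamma_i,w_i]\ \ge\ -CR(J).\tag{3.10}$$

All three are bounded below, because $\dot u_i$ is bounded above and $\dot w_i$, $\dot\gamma_i$, $\dot u_iw_i$, $\dot u_i\gamma_i$ are bounded. So only short intervals $J$ need attention. A short interval falls under one of three cases.

- *$J$ lies in a fixed compact set disjoint from $S_i\cup Z_i$.* Then (3.6) gives (3.10).
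- *$J$ lies in a neighborhood of $Z_i$ where $\gamma_i=0$, $u_i=g_i$ and $\zeta_i=1$.* The two mixed terms vanish. If $J$ misses $Z_i$, then $w_i-f_i$ is constant on $J$ and (3.6) applies. If $J$ meets $Z_i$, then $g_i+|\dot g_i|\le C|J|^2$ on $J$, and the bound follows from the definition of $E$.
- *$J$ lies in a neighborhood of $S_i$ where $\gamma_i=0$ and $w_i=f_i$.* Again the mixed terms vanish. If $|J|\le d_i(t)/2$, then $d_i$ varies by a factor of at most 3 on $J$, and (3.6) and (3.9) apply. Otherwise $d_i(s),d_i(t)\le3|J|$, and
$$E[u_i,w_i]\ge-|\dot u_i(s)|f_i(s)-Cf_i(t)-C|\dot f_i(t)|\ge-C|J|^2.$$

Now put $q=\Lambda\gamma+u$ and $p=\Lambda\gamma+w$. By (3.8) and (3.10), for large $\Lambda$,

$$E[q,p]\ge(\Lambda^2-C\Lambda-C)R(J)\ge2R(J).$$

These arcs have the prescribed singular parts, and $q(0),q(1)\in\operatorname{int}Q$. They satisfy (c), (d) and (3.1), hence (e) by the product rule. They also satisfy (ii), and (i) with "smooth" in place of "real-analytic".

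*Step 3: analyticity.* Let $A(t)$ be 1 plus the maximum of $|\dot q|+|\ddot q|+|\dot p|+|\ddot p|$ over $\{d\ge d(t)/3\}$. By (W), choose $\alpha,\beta$ so that $q+\alpha$ and $p+\beta$ are analytic on $U$, with $\alpha,\beta$ and their first two derivatives bounded by

$$\eta=\varepsilon\,d^2\min_i\{1,q_i,p_i\}/A.$$

Extended by zero to $K$, the functions $\alpha,\beta$ have Lipschitz derivatives. For small $\varepsilon$, the singular parts, (c)–(e), (i) and (ii) are preserved.

The change in $E$ is $E[\alpha,p+\beta]+E[q,\beta]$. If $|J|\le d(t)/2$, its absolute value is at most $C\varepsilon|J|^2$ by (3.6). Otherwise $d(s),d(t)\le3|J|$, and by (3.7) it is at most

$$(C+|\dot q(s)|)(\eta(s)+\eta(t))\le C\varepsilon|J|^2\big(1+\underline p(t)|\dot q(s)|\big)\le C\varepsilon E(s,t).$$

So for small $\varepsilon$ the new arcs, again called $q,p$, satisfy $E\ge R(J)$.

Finally,

$$|q(s)-q(t)|\le C|J|+\sum_i\Big(\int_JN_i+\mu_i(J)\Big),\qquad\Big(\int_JN_i\Big)^2\le|J|\kappa(J).$$

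A gauge is doubling and is at most $Cr^2$ on bounded sets. Hence (2.3) gives $\Phi(|q(s)-q(t)|)\le CR(J)$, which completes (iii). ∎

**LEMMA 3.** *For the arcs of Lemma 2 there is a lower semicontinuous convex $L$ with $\operatorname{dom}L=\mathbb R^n_+\times\mathbb R^n$ and $P=\mathbb R^n_+$, real-analytic with positive definite Hessian on $\Omega$, such that $\nabla L(y(t))=\xi(t)$ for $t\in U$. Under (2.3), $L$ can be chosen with modulus $\Phi$.*

*Proof.* Write $B_F(y,y')=F(y)-F(y')-\nabla F(y')\cdot(y-y')$.

*Step 1: an analytic function with the right gradient.* Put $\ell=p\cdot\dot q$. Then $\dot\ell=\xi\cdot\dot y$ and

$$E(s,t)=\ell(s)-\ell(t)-\xi(t)\cdot(y(s)-y(t)).$$

Adding $E(t,s)$ gives $(\xi(s)-\xi(t))\cdot(y(s)-y(t))\ge2|J|^2$. So $y:U\to\Omega$ is an injective immersion, and it is proper by Lemma 2(i). Thus $X=y(U)$ is a closed analytic submanifold of $\Omega$. Let $\mathcal I$ be its ideal.

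Applying (C) to $\mathcal I^2$ gives an analytic $G$ on $\Omega$ with $G(y(t))=\ell(t)$ and $\nabla G(y(t))=\xi(t)$. Local solutions exist because $\dot\ell=\xi\cdot\dot y$. We have $B_G(y(s),y(t))=E(s,t)$.

In the same way we obtain analytic $H_1,\dots,H_{2n}$ vanishing on $X$, whose gradients on $X$ are the normal projections of the coordinate vectors. They generate $\mathcal I$ near $X$. Their other common zeros form a closed set $X'$ disjoint from $X$. Apply (C) to the ideal they generate, with the function 0 on $\Omega\setminus X'$ and 1 on $\Omega\setminus X$. This gives $H_0$ such that $H_0,\dots,H_{2n}$ generate $\mathcal I$ everywhere. By Taylor's formula and a partition of unity, every smooth function that vanishes with its gradient on $X$ has the form

$$\sum_{j,k}a_{jk}H_jH_k\qquad\text{with smooth }a_{jk}.\tag{3.11}$$

*Step 2: a reserve of convexity.* Let $b'(r)=r+\sqrt{1+r^2}$. Then $b''>0$, the range of $b'$ is $(0,\infty)$, and $b(r)\to-\infty$ as $r\to-\infty$. Let $\vartheta$ be smooth and convex, zero on $(-\infty,0]$, with $\vartheta'>0$ on $(0,\infty)$. Put

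$$\Gamma_0(x,v)=|x|^2+\sum_ib(v_i),\qquad\Gamma_j=\vartheta(\Gamma_0+j)\quad(j\ge1).$$

Since $\Gamma_0(y(t))\to-\infty$ as $t\to S$, both $\Gamma_j$ and $\nabla\Gamma_j$ vanish at $y(t)$ for $t$ near $S$. It follows that

$$\Gamma_j(y(t))+|\nabla\Gamma_j(y(t))|\le C_j\,\underline p(t),\qquad B_{\Gamma_j}(y(s),y(t))\le C_jE(s,t).$$

The first inequality comes from Lemma 2(ii). With (3.7), it implies the second when $|J|$ is bounded below. A short $J$ lies either where $\Gamma_j(y(\cdot))$ vanishes, or outside a fixed neighborhood of $S$. In the latter case $y$ is Lipschitz, so $B_{\Gamma_j}\le C|J|^2$.

Set $\Gamma=\sum_{j\ge1}\varepsilon_j\Gamma_j$, with $\varepsilon_j>0$ so small that $\sum\varepsilon_jC_j\le\frac12$ and the series converges locally with all derivatives. Then $\Gamma$ has positive definite Hessian on $\mathbb R^{2n}$ and is nondecreasing in each $v_i$. Since $\Gamma\ge c\Gamma_0-C$, the function $\Gamma(x,v)-z\cdot v$ is bounded below whenever $z\in\operatorname{int}\mathbb R^n_+$.

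*Step 3: convex extension.* We have $B_{G-\Gamma}(y(s),y(t))\ge E(s,t)/2\ge|J|^2/2$, so the Hessian of $G-\Gamma$ is positive in the tangent direction of $X$. For a sufficiently large smooth function $a$, the function

$$F=G-\Gamma+a\sum_jH_j^2$$

therefore has positive definite Hessian on $X$. On $X$, the quantities $F$, $\nabla F$ and $x$ are bounded, and $\partial F/\partial v_i\ge p_i/2>0$.

Put $\Psi(x)=c_0\sum_i\Phi(|x_i|)$, with $c_0>0$ so small that $\Psi(q(s)-q(t))\le E(s,t)/4$. If no modulus is requested, put $\Psi=0$.

Let $V\subset\Omega$ be the union of the open balls of radius $\epsilon(t)$ about $y(t)$, where $\epsilon$ is positive and continuous on $U$. Take $\epsilon$ so small that $F,\nabla F,x$ remain bounded on $V$ and $\partial F/\partial v_i>0$ there. We claim that, after a further decrease of $\epsilon$,

$$T(y,y'):=B_F(y,y')-\Psi(x-x')\ge0\qquad\text{for all }y,y'\in V.\tag{3.12}$$

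Let $y$ and $y'$ lie in the balls about $y(s)$ and $y(t)$ respectively.

Since $\Psi(x)=o(|x|^2)$, there is a positive continuous $r(t)$ such that $T\ge0$ for any two points within $r(t)$ of $y(t)$. Choose a continuous $\delta(t)\in(0,d(t)/2]$ such that $|s-t|<\delta(t)$ implies $|y(s)-y(t)|<r(t)/2$. Require also that $\epsilon(s)<r(t)/2$ for all such $s,t$. This is possible because they satisfy $d(t)\ge2d(s)/3$. Then (3.12) holds whenever $|J|<\max(\delta(s),\delta(t))$.

For the remaining pairs, (3.7) gives

$$T(y(s),y(t))\ge\tfrac14E(s,t)\ge c\,\delta(s)^2+c\,\delta(t)^2\big(1+\underline p(t)|\dot q(s)|\big).$$

Replacing $y(s),y(t)$ by $y,y'$ changes $T$ by at most $C\big(\iota(s)+\iota(t)(1+|\dot q(s)|)\big)$, where

$$\iota(t)=(1+|y(t)|)\big(\epsilon(t)+\operatorname{osc}\nabla F\big)$$

and the oscillation is taken over the ball about $y(t)$. Choosing $\epsilon$ so that $C\iota\le c\,\delta^2\min(1,\underline p)$ proves (3.12).

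Take $C_1$ with $\Psi(x)-C_1\le F$ on $V$, and define on $\mathbb R^{2n}$

$$L_1(y)=\max\Big\{\Psi(x)-C_1,\ \sup_{y'\in V}\big[F(y')+\nabla F(y')\cdot(y-y')+\Psi(x-x')\big]\Big\}.$$

By (3.12), $L_1=F$ on $V$. The functions in brackets are uniformly Lipschitz on bounded sets, so $L_1$ is finite everywhere. It is convex, bounded below, and nondecreasing in each $v_i$. Put $L_2=L_1+\Gamma$. Near $X$ we have $L_2=G+a\sum H_j^2$.

*Step 4: smoothing.* By (GW), finely approximate $L_1+\Gamma/2$ on $\Omega$ by a smooth convex $F_1$. Let $\chi:\Omega\to[0,1]$ be smooth, equal to 1 near $X$, with support (closed in $\Omega$) contained in $V$. Put

$$L_3=\chi\,(L_1+\Gamma/2)+(1-\chi)F_1+\Gamma/2.$$

Locally uniform convergence of convex functions to a smooth function implies locally uniform convergence of their gradients. So the approximation is also fine in first derivatives on $\operatorname{supp}\chi$. The terms of $\nabla^2L_3$ containing derivatives of $\chi$ can therefore be made so small that $\nabla^2L_3\ge\nabla^2\Gamma/3$.

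Write $L_3-G$ in the form (3.11), and apply (W) to the coefficients $a_{jk}$. For any prescribed positive continuous $\eta\le1$ on $\Omega$, sufficiently fine choices in these two approximations give an analytic $L$ with

$$\nabla L(y(t))=\xi(t),\qquad\nabla^2L\ge\nabla^2\Gamma/4,\qquad|L-L_2|\le\eta.\tag{3.13}$$

Extend $L$ to the boundary of $\Omega$ by lower semicontinuous closure, and by $+\infty$ outside. Then $|L-L_2|\le1$ on $\operatorname{dom}L=\mathbb R^n_+\times\mathbb R^n$. Since $L\ge\Gamma-C$, we have $P\supset\mathbb R^n_+$. Since $L_2$ is nondecreasing in each $v_i$, we have $P\subset\mathbb R^n_+$.

*Step 5: the modulus.* For a $C^2$ function $f$ on a segment of length $r$, parametrized by arc length,

$$\operatorname{def}f=\int_0^r\min(s,r-s)f''(s)\,ds.\tag{3.14}$$

For a translate of $\Phi(|\cdot|)$, the integrand is at least $(r/4)\Phi''(r/8)$ on a set of length $r/4$. Hence $\operatorname{def}f\ge8\Phi(r/8)$. By doubling, all translates of $\Psi$ satisfy (2.1) with a common constant. This inequality survives the addition of affine functions and the taking of suprema, so $L_1$ has modulus $\Phi$.

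For $\bar y\in\Omega$, let $\lambda(\bar y)>0$ be the least eigenvalue of $\nabla^2\Gamma$ on the closed unit ball about $\bar y$. Choose a continuous $r_0(\bar y)\in(0,1]$ with $\Phi(r)\le\lambda(\bar y)r^2$ for $r\le r_0(\bar y)$. In (3.13), prescribe $\eta\le\lambda r_0^2/32$.

Given $y,y'\in\Omega$, let $\bar y$ range over these two points and their midpoint. If $|y-y'|\le r_0(\bar y)$ for one of them, then by (3.14)

$$\operatorname{def}L\ge\lambda(\bar y)|y-y'|^2/16\ge\Phi(|x-x'|)/16.$$

Otherwise (3.14) gives $\operatorname{def}\Gamma\ge\lambda(\bar y)r_0(\bar y)^2/8\ge4\eta(\bar y)$ for all three, and so $\operatorname{def}L\ge\operatorname{def}L_1$. Thus (2.1) holds on $\Omega$. It extends to $\operatorname{dom}L$ by continuity along segments. ∎

*Proof of Theorem 2.* Take $q,p,L$ from Lemmas 2 and 3, and let $l$ fix the endpoints of $q$. Straight segments in $\operatorname{int}Q$ have finite cost, so Assumptions 1–3 hold and the problem is regular. The pair $(q,p)$ satisfies (a)–(e).

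Since $y(t)\in\Omega$ almost everywhere, strict convexity shows that the average of $q$ and any different solution would have lower cost. So $q$ is the only solution. Condition (b) then determines $p$ almost everywhere. By (3.1), $p$ cannot jump at 0 or 1, where $q\in\operatorname{int}Q$. So $p$ is unique as well. ∎

*Proof of the Corollary.* For an optimal pair, (3.2) gives $q_i(\tau-)>0$ for $\mu_i$-almost every $\tau\in(0,1)$. With (3.1), this shows that $\mu_i\wedge\nu_i=0$. A unique optimal pair satisfies (f) by Theorem 1. Nonnegativity, singularity and (2.4) are all preserved under limits in total variation.

Conversely, let nonnegative singular measures satisfy (2.4). Their densities with respect to their sum show that they are concentrated on Lebesgue-null Borel sets having the intersection properties in (2.2). By inner regularity, we can restrict them to compact subsets of these sets while losing arbitrarily little mass. Theorem 2 applies to the restrictions. ∎

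*Proof of Theorem 3.* Let $(q,p)$ be an optimal pair. The subgradient inequalities at $y(t)$ and $y(t+h)$, evaluated at their midpoint, give $\Delta_h\xi\cdot\Delta_hy\ge2c\,\Phi(|\Delta_hq|)$.

Choose $0<a<b<1$ with $J\subset(a,b)$, such that $q$ and $p$ are differentiable at $a$ and $b$. Lemma 1 yields

$$2c\int_a^b\Phi(|\Delta_hq|)\,dt\le k_h(b-)-k_h(a+)=O(h^2).\tag{3.15}$$

A jump in $(a,b)$ would make the left side at least a positive multiple of $h$. So $q$ is continuous on $(0,1)$. For $\Phi(r)=r^2$, (3.15) is the difference-quotient criterion for (i).

Let $\Phi(r)=r^m$, and let $q^h(t)$ be the mean of $q$ over $[t,t+h]$. Hölder's inequality and (3.15) give

$$2|q^{2h}(t)-q^h(t)|=|q^h(t+h)-q^h(t)|\le Ch^{1/m}.$$

Summing over $h/2,h/4,\dots$ gives $|q-q^h|\le Ch^{1/m}$, and hence $|\Delta_hq|\le Ch^{1/m}$ on $J$.

Now let $N\subset J$ have dimension less than $\beta$, where $\beta<1/(m-1)$. By (3.2) and a countable decomposition, we may assume that $|dq_i(J')|\ge\mu_i(J')/2$ for all closed intervals $J'$ that meet $N$ and are shorter than a fixed length.

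If a short dyadic interval $J'=[t',t'+h]$ meets $N$, then $|\Delta_{2h}q|\ge\mu_i(J')/2$ on $[t'-h,t']$. By (3.15), the dyadic intervals of length $h$ meeting $N$ therefore satisfy $\sum\mu_i(J')^m\le Ch$.

Cover $N$ by arbitrarily short dyadic intervals, each meeting $N$, with $\sum|J'|^\beta\le1$. At most $h^{-\beta}$ of them have length $h$. By Hölder's inequality, their total mass is at most $Ch^{(1-\beta(m-1))/m}$. The exponent is positive, so summing over the dyadic lengths gives $\mu_i(N)=0$. ∎

*Proof of Theorem 4.* For a gauge $\Phi$, put $\psi(r)=\Phi(r)/r$ and $l_k=\psi(2^{-k})/\psi(1)$. The ratio $\Phi(r)/r^2$ is strictly increasing and tends to 0 as $r\to0$. Hence $l_{k+1}<l_k/2$ and $2^kl_k\to0$.

Let $\pi$ be the natural probability measure on the symmetric Cantor set in $[0,1]$ whose $k$th stage has $2^k$ intervals of length $l_k$. This set is Lebesgue-null. If $l_{k+1}\le|J|<l_k$, then $\pi(J)\le2^{1-k}$, so $\psi(\pi(J))\le C|J|$ by doubling. Consequently

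$$\Phi(\pi(J))\le C|J|\,\pi(J)\qquad\text{for all intervals }J.\tag{3.16}$$

In both parts we take $\mu_2=\nu_1=\nu_2=0$.

For (i), choose $\Phi''$ continuous, concave and strictly increasing, with $\Phi''(0)=0$ and $\Phi''(r)\ge6\omega(r)/r^2$ on $(0,1]$. Integrating twice from 0 gives a gauge with $\Phi(r)\ge r^2\Phi''(r)/6\ge\omega(r)$. Let $\mu_1$ be the affine copy of $\pi$ on $[\frac14,\frac34]$. By (3.16), Theorem 2 applies with $\kappa_0=C\mu_1$.

For (ii), take $\Phi(r)=r^m$. Then $l_k=2^{-k(m-1)}$, and the Cantor set has dimension $1/(m-1)$. Choose $h_k\downarrow0$, with $h_1\le\frac12$, so that

$$2^{-k}h_k^{1/m}\ge k\big(\varpi(h_k)+h_k\big).$$

Let $\pi_k$ be the affine copy of $\pi$ on $[\frac14,\frac14+h_k]$, and put $\mu_1=\sum_{k\ge1}2^{-k}h_k^{1/m}\pi_k$. Its support is the union of these copies of the Cantor set, which is compact and has dimension $1/(m-1)$. Jensen's inequality and (3.16) give

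$$\mu_1(J)^m\le\sum_k2^{-k}h_k\,\pi_k(J)^m\le C|J|\sum_k2^{-k}\pi_k(J).$$

So Theorem 2 applies with $\kappa_0=C\sum2^{-k}\pi_k$. The resulting $\dot q_1$ is bounded above by Lemma 2(i). Therefore, for all large $k$,

$$q_1(\tfrac14)-q_1(\tfrac14+h_k)\ge2^{-k}h_k^{1/m}-Ch_k\ge k\,\varpi(h_k).\qquad∎$$

## REFERENCES

[1] Rockafellar R.T., Optimality conditions for convex control problems with nonnegative states and the possibility of jumps, in: O. Moeschlin, D. Pallaschke (eds.), Game Theory and Mathematical Economics (North-Holland, 1981).

[2] Rockafellar R.T., Dual problems of Lagrange for arcs of bounded variation, in: Calculus of Variations and Control Theory (Academic Press, 1976), 155–192.

[3] Pennanen T., Perkkiö A.-P., Duality in convex problems of Bolza over functions of bounded variation, arXiv:1309.2121.

[4] Vind K., Control systems with jumps in the state variables, Econometrica 35 (1967), 273–277.

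[5] Arrow K.J., Kurz M., Public Investment, the Rate of Return, and Optimal Fiscal Policy (Johns Hopkins Press, 1970).

[6] Shindin E., Weiss G., Symmetric strong duality for a class of continuous linear programs with constant coefficients, arXiv:1403.0112.

[7] Robbins H., Junction phenomena for optimal control with state-variable inequality constraints of third order, J. Optim. Theory Appl. 31 (1980), 85–99.

[8] Giaquinta M., Modica G., Souček J., Functionals with linear growth in the calculus of variations I, II, Comment. Math. Univ. Carolin. 20 (1979), 143–172.

[9] Fußangel L., Priyasad B., Stephan P., On the singular set of BV minimizers for non-autonomous functionals, arXiv:2412.14997.

[10] Lussardi L., Morandotti M., Stra F., Minimizers of one-dimensional regularization problems with linear and nonlinear total variation, arXiv:2608.00604.

[11] Ball J.M., Mizel V.J., One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation, Arch. Rational Mech. Anal. 90 (1985), 325–388.

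[12] Davie A.M., Singular minimisers in the calculus of variations in one dimension, Arch. Rational Mech. Anal. 101 (1988), 161–177.

[13] Rockafellar R.T., Generalized Hamiltonian equations for convex problems of Lagrange, Pacific J. Math. 33 (1970), 411–427.

[14] Santambrogio F., Regularity via duality in calculus of variations and degenerate elliptic PDEs, J. Math. Anal. Appl. 457 (2018), 1649–1674.

[15] Mooney C., Savin O., Some singular minimizers in low dimensions in the calculus of variations, arXiv:1503.00671.

[16] Whitney H., Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934), 63–89.

[17] Greene R.E., Wu H., $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions, Ann. Sci. École Norm. Sup. (4) 12 (1979), 47–84.

[18] Azagra D., Global and fine approximation of convex functions, arXiv:1201.4760.

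[19] Cartan H., Variétés analytiques réelles et variétés analytiques complexes, Bull. Soc. Math. France 85 (1957), 77–99.

[20] Grauert H., On Levi's problem and the imbedding of real-analytic manifolds, Ann. of Math. 68 (1958), 460–472.
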